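# How Much Label Shift Can Self-Training Ensembles of Ideal Representation Matchers Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation matching is used to train check models that detect a classifier's errors and estimate its accuracy on unlabeled data. It fails when class proportions shift, and Chen et al. (2021) observed that ensembles and self-training soften this failure. We determine how far they can do so for an *ideal* matching learner, which without pseudo-labels makes only the errors that the shift forces.

Suppose that each class proportion may grow by a factor $L$, and that this keeps it at most $1/2$. With fixed source class weights, the worst-case estimation error is $1/2$ for every integer $L\ge2$, however many models and rounds are used. If the weights may vary, then $T$ rounds of $N\ge 40L$ models recover every test label up to a shift of order $\Lambda=N^{1-2^{-T}}$. Once $L$ exceeds a constant multiple of $\Lambda$, the best achievable labeling accuracy is $\Theta(\Lambda/L)$, while the optimal detection and estimation errors are $\Theta(L/\Lambda^2)$.

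These are worst-case rates with absolute constants. The lower bounds use $2L$ classes and learners that may adapt to the requests. They allow randomized algorithms and arbitrary pseudo-labels. For one round, we characterize exactly which ensembles always succeed: they are the pair covering designs.

## 1 Introduction

A deployed classifier rarely meets its classes in the proportions seen during training. A camera trap, for example, may record only a few of the species in its training set. We would still like to estimate the classifier's accuracy and find its errors without labeling the new data.

Chen et al. [1] address both tasks with self-training ensembles. On most of their benchmarks the best instantiation is $\mathcal T_{\rm RM}$, which trains check models by matching source and test representations. A model with zero source error and exactly matched representations predicts the source class proportions on the test set, so it must err under label shift [4, 5]. Nevertheless, $\mathcal T_{\rm RM}$ does well on iWildCam, where the proportions differ. The authors credit ensembles and self-training, and also list such shifts as a limitation. Their theorem does not decide how much shift can be absorbed. It assumes that the check models are mostly right wherever the classifier is right, and label shift can make that impossible.

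We answer this question for an ideal learner, whose only sources of error are mismatched proportions and wrong pseudo-labels (Section 3). Let $L$ bound the ratio of test to source proportions, and assume that $L$ times any source proportion is at most $1/2$. Our results are as follows.

- **Fixed weights give no worst-case guarantee.** With $2L$ balanced source classes, even a highly diverse ensemble can fail to distinguish a perfect classifier from one that is always wrong.
- **Varying the weights absorbs a shift of about $\sqrt N$.** With a balanced source and a number of classes divisible by three, three models absorb $L=3/2$. Projective planes give nearly optimal larger ensembles.
- **Self-training raises $\sqrt N$ to $N^{1-2^{-T}}$.** This holds when $N\ge40L$ and each round's predictions set the next round's weights. It is optimal up to a constant, in the worst case over label spaces and ideal learners.
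- **Beyond that point, errors can be detected but not corrected.** For $N^{1-2^{-T}}\ll L\le N/40$, we give matching worst-case bounds for recovery, detection and estimation.

The main new step is a family of test labelings on which training one model reveals no more than one comparison between two candidate labelings. This holds whatever class weights and pseudo-labels are used.

## 2 Related Work

**Error Detection and Accuracy Estimation.** Chuang et al. [2] use domain-invariant predictors [3] as check models. Chen et al. [1] add ensembles and self-training. We study the label shift limitation that these methods share.

**Representation Matching under Label Shift.** Zhao et al. [4], Wu et al. [5] and Tachet des Combes et al. [6] prove lower bounds for one matched classifier. These do not extend to ensembles, because a combination of matched classifiers need not be matched. Our bounds cover every way of combining the models and of choosing them adaptively.

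Updating source class weights from test predictions appears in [6, 7]. Wu et al. instead relax the matching loss to a density ratio constraint, which is outside our model. Our separation of forced from unforced errors is the quantity and allocation decomposition of Pontius and Millones [8].

**Parallel Comparisons and Designs.** Valiant [9] and Häggkvist and Hell [10] study deterministic maximum finding in $T$ rounds, where $\Theta(L^{1+1/(2^T-1)})$ comparisons are needed for $L$ items and fixed $T$. Gopi et al. [11] study this exponent for adversarial comparators. We borrow the group tournament and the use of Turán's theorem from this literature. Covering designs [12] and classification by pairwise contests [13] are also classical. Our contribution is the connection to representation matching, in both directions, and the separate rate for detection and estimation.

## 3 Problem Statement

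Let $U$ be a set of $n$ test inputs with unknown labels $y:U\to[K]$. Write $Y_k=y^{-1}(k)$ and $q_k=|Y_k|$. The source class proportions $p_k>0$ are known. The **shift is at most $L$** if $q_k\le Lp_kn$ for all $k$. Algorithms are given $L\ge1$.

For a classifier $f$, let $W=\{x:f(x)\ne y(x)\}$ and $\mathrm{acc}(f)=1-|W|/n$. We consider three tasks.

- *Accuracy estimation* outputs $\widehat{\rm acc}$, with error $|\widehat{\rm acc}-\mathrm{acc}(f)|$.
- *Error detection* outputs $\widehat W$, with error $|\widehat W\triangle W|/n$.
- *Label recovery* outputs a labeling, which is scored by its accuracy.

A detector yields the estimate $1-|\widehat W|/n$, whose error is no larger than the detector's.

Suppose that the source is reweighted to proportions $m_k/n$, where the $m_k$ are nonnegative integers summing to $n$. A model with zero source error and exactly matched representations then gives label $k$ to exactly $m_k$ test points. We call $m$ its **quotas**. Such a model makes at least $\sum_k(q_k-m_k)_+$ errors.

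A **request** is a pair $(m,R)$, where $R$ is a pseudo-labeled subset of $U$ with at most $m_k$ pseudo-labels equal to $k$. Any surplus pseudo-labels are dropped beforehand, since no matched model could fit them.

**Definition 1 (Ideal Learner).** A model $h:U\to[K]$ is an *ideal answer* to $(m,R)$ for $y$ if it has quotas $m$, fits $R$, and satisfies

$$|\{x:h(x)\ne y(x)\}|\le\sum_k(q_k-m_k)_++2\cdot\#\{\text{wrong pseudo-labels in }R\}.\tag{1}$$

An *ideal learner* is any procedure that always returns ideal answers. Its choice among them may depend on $y$ and on the current and earlier requests.

The factor 2 cannot be lowered: when $m=q$, one wrong pseudo-label forces two errors.

An **$(N,T)$-algorithm** runs for $T$ rounds and submits at most $N$ requests simultaneously in each round. It may be randomized. It may use $f$, the source data, the test inputs and all earlier answers. With an ideal learner, the method of [1] is the special case in which every request has $m=np$.

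## 4 Algorithmic Framework via Class-Weighted Ensembles

**Intuition.** Write $S_k=h^{-1}(k)$. For a model with quotas $m$,

$$|Y_k\setminus S_k|-(q_k-m_k)_+=\min\{|Y_k\setminus S_k|,\ |S_k\setminus Y_k|\}.$$

Summing over $k$ shows that, when $R=\emptyset$,

$$h\text{ is ideal}\iff\text{for every }k,\ S_k\subseteq Y_k\text{ or }Y_k\subseteq S_k.\tag{2}$$

In particular, an ideal model is correct on all of class $k$ whenever $m_k\ge q_k$.

Now split a balanced source into three equal groups of classes, and train three models, each omitting one group. Every retained class gets $3/2$ times its source share. If $L\le3/2$, each test point is labeled correctly by two models, so the majority vote is perfect.

For larger shifts, a model can give sufficient quotas to only a few classes. However, its predictions give better upper bounds on the class sizes. The next round then needs smaller quotas and can handle more classes per model.

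**Our framework.** We maintain integer **caps** $0\le u_k\le n/2$. A cap is *valid* if $q_k\le u_k$. The *load* is $\sum_k u_k/n$.

To *pack* the classes, start with singleton bins and merge two bins whenever their total cap is at most $n/2$. If the load is at most $\ell$, with $\ell\ge1$, then at most $4\ell$ bins remain, because any two remaining bins have total cap above $n/2$. Throughout, $M=N/40$.

> **Framework 1: One round of tightening the caps**
>
> **Input:** caps $u$ and a bound $\ell\in[1,M]$ on their load.
>
> 1. Set $\ell^+=\max\{1,\ell^2/M\}$, $g=\lfloor\ell^+\rfloor$ and $s=\lceil4\ell/g\rceil$.
> 2. Pack the classes. Add empty bins to form $g$ groups of $s$ bins.
> 3. For each pair of bins in the same group, request a model with $R=\emptyset$ and $m_k\ge u_k$ for all classes in the two bins.
> 4. Let $P_k$ be the points labeled $k$ by every model whose pair includes the bin of $k$.
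>
> **Output:** the sets $P_k$, the caps $\min\{u_k,|P_k|\}$, and the bound $\ell^+$.

Unlike in [1], the predictions are fed back through the class weights.

## 5 Theoretical Analysis

This section states the results and the main ideas. Complete proofs are in Appendix A. We write $\Lambda=N^{1-2^{-T}}$.

**Fixed Weights.** We first show that varying the class weights is necessary.

**Proposition 1.** Let $L\ge2$ be an integer, $K=2L$, and $p$ uniform. There are $U$ and $f$ for which the following hold for all $N$ and $T$, in the worst case over labelings of shift at most $L$ and ideal learners.

(a) An algorithm that always requests $m=np$ has expected estimation error at least $1/2$. This holds even if two independent answers without pseudo-labels disagree at each point with probability $1-1/L$.

(b) An algorithm that uses at most $Q$ distinct quota vectors has expected estimation error at least $\frac12\big(1-\frac Q{L-1}\big)$.

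The constant estimate $1/2$ attains the bound in (a).

**Provable Guarantees.** With varying weights, much more is possible.

**Theorem 1.** Assume an ideal learner, shift at most $L$, $Lp_k\le1/2$ for all $k$, and $N\ge40L$. For every $T\ge1$, there are polynomial-time $(N,T)$-algorithms that do the following.

(a) Recover $y$ exactly, if $L\le\Lambda/40$.

(b) Recover $y$ with expected accuracy at least $\min\{1,\Lambda/(160L)\}$.

(c) For any $f$, output $\widehat W\supseteq W$ with $|\widehat W\setminus W|/n\le1600\,L/\Lambda^2$.

*Proof Sketch.* Each round squares the ratio of the load bound to $M$. A round with one group identifies all classes with valid caps. For detection, we only need to confirm the label $f(x)$. We can ignore classes that are much larger than the number of points $f$ assigns to them. This gives a second set of caps with smaller load, and the last round tests one set against the other. ∎

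**Lower Bounds.** Our main result is that all three guarantees are optimal up to constants.

**Theorem 2.** Let $2\le L\le N$ be integers, $T\ge1$, $K=2L$, and $p$ uniform. There are arbitrarily large test sets on which the following hold for every $(N,T)$-algorithm, in the worst case over labelings of shift at most $L$ and ideal learners.

(a) The expected recovery accuracy is at most $6\Lambda/L$.

(b) If $L\ge2^{14}\Lambda$, then for a fixed classifier $f$ the expected estimation and detection errors are at least $2^{-29}L/\Lambda^2$.

*Proof Sketch.* We construct $L$ labelings from three-wise independent halvings of $U$. By Hall's theorem, every request determines two labelings such that, after discarding either one, a single answer is ideal for all the rest. A round therefore defines a graph with at most $N$ edges, and the learner can keep any independent set of labelings indistinguishable. Counting transcripts gives (a). For (b), the learner keeps two labelings on which $f$ has different accuracies. ∎

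Thus, for integer $L$ with $2^{14}\Lambda\le L\le N/40$, the optimal worst-case performance over sources with $Lp_k\le1/2$ is:

| Rounds | Recovery accuracy | Detection and estimation error |
|---|---|---|
| $1$ | $\Theta(N^{1/2}/L)$ | $\Theta(L/N)$ |
| $2$ | $\Theta(N^{3/4}/L)$ | $\Theta(L/N^{3/2})$ |
| $T$ | $\Theta(\Lambda/L)$ | $\Theta(L/\Lambda^2)$ |

This range of $L$ is nonempty whenever $T\le\log_2\log_2N-5$.

**One Round.** Without self-training there is an exact answer, for general source proportions.

**Theorem 3.** Let $u_k=\min\{n,\lfloor Lp_kn\rfloor\}$. Assume that all $u_k\ge1$, that $\sum_ku_k>n$, and that $f$ predicts every class at least once. Fix quota vectors $m^1,\dots,m^N$, requested without pseudo-labels. The following are equivalent.

(i) For all classes $a\ne b$, some $i$ has $m^i_a\ge u_a$ and $m^i_b\ge u_b$.

(ii) Under shift at most $L$, ideal answers always determine $y$.

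(iii) Under shift at most $L$, ideal answers always determine $\mathrm{acc}(f)$.

## 6 Instantiations of the Framework

Let $\lambda=M^{1-2^{-T}}$, so that $\lambda\ge\Lambda/40$. Both algorithms start from the valid caps $u_k=\lfloor Lp_kn\rfloor$, whose load is at most $L$.

> **Algorithm 1: Label recovery**
>
> 1. If $L>\lambda$, pack the classes and keep $\lfloor2\lambda\rfloor$ uniformly random bins, or all bins if there are fewer. Set the other caps to zero.
> 2. Run Framework 1 for $T$ rounds, starting with load bound $\lambda$.
> 3. Give label $k$ to the final set $P_k$. Label any remaining points arbitrarily.

> **Algorithm 2: Error detection and accuracy estimation**
>
> 1. If $L\le\lambda$, use Algorithm 1 and flag its disagreements with $f$. Otherwise continue.
> 2. Set $F=\lambda^2/L$ and $v_k=\min\{u_k,\lfloor F\,|f^{-1}(k)|\rfloor\}$.
> 3. Run Framework 1 for $T-1$ rounds on $u$ and $v$ in parallel, starting with load bounds $L$ and $F$.
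> 4. Pack both sets of caps. For each $u$-bin $B$ and $v$-bin $B'$, request a model with $m\ge u$ on $B$ and $m\ge v$ on $B'$.
> 5. Flag $x$ if one of these models has $f(x)\in B'$ and disagrees with $f$ at $x$.

**Ensembles from Projective Planes.** Let $p$ be uniform and $1<L\le K$, with $Ln/K$ an integer. A quota vector can meet the caps of any $s=\lfloor K/L\rfloor$ classes, and no more. By Theorem 3, the smallest ensemble that always succeeds in one round corresponds to the smallest family of $s$-subsets covering all pairs of classes. Counting pairs shows that $s\ge2$ and

$$N\ge\frac{K(K-1)}{s(s-1)}>L^2.$$

Conversely, let $N=r^2+r+1$ divide $K$, where $r$ is a prime power. Identify $N$ equal groups of classes with the points of a projective plane of order $r$, and train one model on each line. Condition (i) holds up to $L=N/(r+1)$, which exceeds $\sqrt N-1/2$. For example, seven models absorb a shift of $7/3$.

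## 7 Discussions

The ideal learner is a strong assumption for the upper bounds, and we have not tested the algorithms on trained networks. Appendix A.2 gives a bound for nearly ideal learners.

The lower bounds are worst-case statements, so they are consistent with the iWildCam results of [1]. They show that such results require more than accurate matching, diverse members and fitted pseudo-labels.

Our hard instances have $2L$ classes, of which two occur in the test set. The classifier in Theorem 2(b) also has low accuracy. We leave open whether better rates hold for balanced sources with $K\gg L$, or for classifiers promised to be accurate.

# Supplementary Material

## A Complete Proofs for Section 5

We use two classical results.

- **Hall's theorem.** Finite sets $H_k$ have pairwise disjoint subsets of prescribed sizes $d_k$ if and only if $\sum_{k\in Q}d_k\le|\bigcup_{k\in Q}H_k|$ for every index set $Q$.
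- **Turán's theorem.** A graph with $r$ vertices and at most $N$ edges has an independent set of size at least $r^2/(2N+r)$.

### A.1 Proof of Theorem 1

**Lemma 1.** Framework 1 makes at most $N/2$ requests, and its new caps have load at most $\ell^+$. Sets $P_k$ in the same group are disjoint. If $u_k$ is valid, then $Y_k\subseteq P_k$, so the new cap is valid.

*Proof.* The requests exist because two bins have total cap at most $n$. Since $1\le\ell\le M$, we have $\ell^2/(2M)\le g\le\ell$. Hence $s\ge4$, $s-1<4\ell/g$ and $s\le5\ell/g$. The number of requests is

$$g\,s(s-1)/2\le10\ell^2/g\le20M=N/2.$$

Any two classes in one group lie in a common pair of bins. The model for that pair gives each point one label, so the two sets $P_k$ are disjoint. Therefore $\sum_k|P_k|\le gn\le\ell^+n$.

If $u_k$ is valid, every model used to define $P_k$ has $m_k\ge q_k$. By (2), each of them labels all of $Y_k$ correctly. ∎

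By induction, starting from $\ell_0\in[1,M]$, the load bound after $t$ rounds is

$$\ell_t=\max\{1,\ M(\ell_0/M)^{2^t}\}.\tag{3}$$

**Parts (a) and (b).** After step 1 of Algorithm 1 the load is at most $\lambda$, and $\lambda\in[1,M]$. With $\ell_0=\lambda$, equation (3) gives $\ell_T=1$, so the last round has one group. All final sets $P_k$ are then disjoint, and every kept class satisfies $Y_k\subseteq P_k$. Thus every kept class is labeled correctly.

If $L\le\lambda$, all classes are kept, which proves (a). Otherwise there are at most $4L$ bins. Each class is then kept with probability at least $\lambda/(4L)\ge\Lambda/(160L)$, which proves (b).

**Part (c).** We may assume $\lambda<L\le M$. Then $M^{1-2^{1-T}}\le F<L$, and $v$ has load at most $F$. Step 3 makes at most $N$ requests per round.

At $t=T-1$, the second term in (3) is at least 1 for both sets of caps. The product of their load bounds is therefore

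$$M^2\,(LF/M^2)^{2^{T-1}}=M.$$

So step 4 makes at most $16M\le N$ requests.

Suppose $f(x)\ne y(x)$. Consider the model whose $u$-bin contains $y(x)$ and whose $v$-bin contains $f(x)$. All caps $u_k$ are valid, so this model outputs $y(x)$, and $x$ is flagged.

Now suppose $f(x)=y(x)=k$. If the initial cap $v_k$ was valid, it remains valid. Every model with $k\in B'$ then outputs $k$, and $x$ is not flagged. If it was not valid, then $q_k>F|f^{-1}(k)|$, because $q_k$ is an integer and at most the initial $u_k$. Summing over such classes gives

$$|\widehat W\setminus W|\le\sum_k q_k/F=nL/\lambda^2\le1600\,nL/\Lambda^2.\qquad∎$$

### A.2 Nearly Ideal Learners

If $\varepsilon n$ is added to the right side of (1), the algorithms err on at most $2N^T\varepsilon n$ points beyond the guarantees of Theorem 1.

To see this, note that $|Y_k\setminus S_k|\ge(q_k-m_k)_+$ for every class. So for every set $Q$ of classes,

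$$\sum_{k\in Q}|Y_k\setminus S_k|\le\sum_{k\in Q}(q_k-m_k)_++\varepsilon n.$$

For either set of caps, let $D_t$ be the sum of $(q_k-\text{cap}_k)_+$ after round $t$, taken over the initially valid classes. Then $D_0=0$. In one round, each summand grows by at most $|Y_k\setminus P_k|$. Hence

$$D_t\le D_{t-1}+(N/2)(D_{t-1}+\varepsilon n),$$

and so $D_t+\varepsilon n\le N^t\varepsilon n$.

Each model in the last round thus mislabels at most $2N^{T-1}\varepsilon n$ points from the initially valid classes of its bins. The arguments of A.1 apply to all other points.

### A.3 The Hard Instance

We first show that a learner can fit pseudo-labels without using any further information about $y$.

**Lemma 2.** Given $h$ with quotas $m$ and a request $(m,R)$, one can compute a model $h'$ from $h$ and $R$ alone with the following property. For every $y$, if $h$ is ideal for $(m,\emptyset)$, then $h'$ is ideal for $(m,R)$.

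*Proof.* Call a point of $R$ *settled* if it carries its pseudo-label. Take an unsettled $x\in R$ with pseudo-label $k$. Fewer than $m_k$ settled points carry $k$, so some point $x'\in U$ carries $k$ and is not settled. Swap the labels of $x$ and $x'$. This preserves the quotas, settles $x$, and unsettles no point.

If $k=y(x)$, the swap removes one error and creates at most one. Otherwise it creates at most two. Repeat until all of $R$ is settled. Each point plays the role of $x$ at most once, so (1) holds. ∎

All learners below apply Lemma 2 as their last step. It therefore suffices to describe their answers for $R=\emptyset$.

**Construction.** Let $d=\lceil\log_2L\rceil+1$. Choose distinct vectors $z_1,\dots,z_L\in\mathbb F_2^d$ with first coordinate 1. Any set of at most three of them is linearly independent.

Let $U=\mathbb F_2^d\times[r]$, where $r$ is any multiple of $L$. The classes are the pairs $(j,b)\in[L]\times\{0,1\}$. Define **world $j$** to be the labeling

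$$y^j(x,i)=(j,\langle z_j,x\rangle).$$

For $k=(j,b)$, let $H_k$ be the set of points with label $k$ in world $j$. Then $|H_k|=n/2=Lp_kn$, so every world has shift at most $L$. Distinct worlds disagree at every point. Under the uniform distribution on $U$, sets $H_k$ from up to three distinct worlds are independent events.

**Lemma 3 (One Model Is One Comparison).** Every quota vector $m$ determines a pair of worlds $e(m)$ with the following property. For either $j\in e(m)$, some model with quotas $m$ is ideal in all worlds other than $j$.

*Proof.* We start with a probability bound. If $X$ counts how many of $t\ge1$ pairwise independent events of probability $1/2$ occur, then

$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac t{t+1}.\tag{4}$$

Put $d_k=\min\{m_k,n/2\}$ and $\mu_i=\max_b d_{(i,b)}$. Let $e(m)$ consist of the two worlds with the largest $\mu_i$, breaking ties by index. Write $e(m)=\{j,j'\}$, where $j$ is the world to be discarded.

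We claim that the classes outside world $j$ admit disjoint subsets of their sets $H_k$ with sizes $d_k$. To check Hall's condition, let $Q$ be a set of these classes. If $Q$ contains both classes of some world, the union is $U$, and the condition holds.

Otherwise, let $Q$ contain $t$ classes outside world $j'$, with total demand $a$. Let $c$ be the demand of its class in world $j'$, or $0$ if it has none. Each of the $t$ classes has demand at most $\mu_j$, and $a+c+\mu_j\le n$. Hence

$$a\le(n-c)\frac t{t+1}.$$

If $Q$ has no class in world $j'$, this is at most the size of the union, by (4).

If $Q$ has such a class $k_0$, then $c\le n/2$, and so

$$a+c\le n-\frac{n-c}{t+1}\le\frac n2+\frac n2\cdot\frac t{t+1}.$$

The set $H_{k_0}$ has $n/2$ points. Conditionally on its complement, the other $t$ sets are pairwise independent events of probability $1/2$. By (4), the right side is again at most the size of the union. This proves the claim.

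Label the disjoint subsets by their classes, and fill the remaining quotas arbitrarily. For each class $k$ outside world $j$, we get $S_k\subseteq H_k$ if $m_k\le n/2$, and $S_k\supseteq H_k$ otherwise. Classes absent from a world satisfy (2) trivially. So the model is ideal in every world except possibly $j$. ∎

Fix one such model for each $m$ and each $j\in e(m)$. We say that the learner **discards $j$** when it returns this model. The pairs $e(m)$ requested in one round form a graph on $[L]$ with at most $N$ edges.

To **protect** an independent set of this graph, the learner discards from each pair the smallest world outside the set. The resulting answers depend only on the requests and the set. They are ideal in every world of the set.

### A.4 Proof of Proposition 1

Take $f=y^1$. Its accuracy is 1 in world 1 and 0 in every other world.

**Part (a).** For $s\in[L]$, define $h_s(x,i)=y^{1+((i+s)\bmod L)}(x,i)$. This model gives each label $k$ to $n/(2L)$ points, all in $H_k$. It is therefore ideal for $m=np$ in every world.

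Let the learner return $h_s$ with a fresh uniform $s$. The transcript then has the same distribution in worlds 1 and 2, so the expected error is at least $1/2$ in one of them. At each point, $h_s$ is uniform on $L$ labels, which gives the stated disagreement probability.

**Part (b).** In world 1, the learner discards the larger index in $e(m)$. In world $j\ge2$, it does the same unless that index is $j$, in which case it discards the other one.

Fix the algorithm's randomness. The run in world 1 discards at most $Q$ distinct worlds. For a uniform $j\in\{2,\dots,L\}$, the runs in worlds 1 and $j$ thus coincide with probability at least $1-Q/(L-1)$. When they coincide, their errors sum to at least 1. Averaging proves the claim. ∎

### A.5 Proof of Theorem 2(a)

We may assume $6\Lambda\le L$, since otherwise the claim is trivial.

The learner maintains a set $I$ that contains the true world, starting from $I=[L]$. In each round it colors the graph induced on $I$ greedily: in increasing order, each world receives the least color not used by an earlier neighbor. It replaces $I$ by the color class of the true world and protects that set.

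Fix the algorithm's randomness. The possible sequences of sets $I$ form a tree of depth $T$ whose leaves partition $[L]$. The algorithm's output depends only on the leaf.

Let $G_t=6N^{1-2^{-t}}$. For $t\le T$ we have $G_t\le6\Lambda\le N$. We claim that a node with $t$ rounds remaining has at most $G_t$ leaves below it. This is clear for $t=0$.

For $t\ge1$, let the color classes have sizes $n_1,n_2,\dots$, and let $w_i\le\min\{n_i,G_{t-1}\}$ be their numbers of leaves. A vertex of color $i$ has a neighbor of each smaller color, so $\sum_i(i-1)n_i\le N$. Hence

$$\Big(\sum_{i\ge2}w_i\Big)^2\le2\sum_{i\ge2}w_i\sum_{i'=2}^{i}w_{i'}\le2G_{t-1}\sum_i(i-1)n_i\le2NG_{t-1}.$$

Using $G_{t-1}\le N$, the total number of leaves is at most

$$G_{t-1}+\sqrt{2NG_{t-1}}\le(1+\sqrt2)\sqrt{NG_{t-1}}=(1+\sqrt2)\sqrt6\,N^{1-2^{-t}}<G_t.$$

This proves the claim.

Since the worlds disagree everywhere, the accuracies of one labeling sum to at most 1 over all worlds. The mean accuracy in a uniformly random world is therefore at most $G_T/L=6\Lambda/L$. Averaging over the algorithm's randomness completes the proof. ∎

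### A.6 Proof of Theorem 2(b)

**The classifier.** Let $F=\lceil2^{25}\Lambda^2/L\rceil$. Since $\Lambda^2\ge N\ge L$ and $L\ge2^{14}\Lambda$,

$$F\le2^{26}\Lambda^2/L\le L/4.$$

Define $f(x,i)=y^{1+(i\bmod F)}(x,i)$. Its accuracy is at least $\lfloor r/F\rfloor/r\ge1/(2F)$ in each world of $A_0=[F]$. Its accuracy is 0 in each world of $B_0=[L]\setminus[F]$.

**The set sizes.** Put $a_0=F$ and $b_0=L-F$. For $t\ge1$, put

$$\delta_t=2^{-t-3},\qquad a_t=\Big\lceil\frac{\delta_t^2a_{t-1}^2}{3N}\Big\rceil,\qquad b_t=\Big\lceil\frac{\delta_t^2b_{t-1}^2}{3N}\Big\rceil.$$

By induction, $a_t\le b_t\le N$.

Let $\rho_t=a_tb_t/(9N^2)$. Then $\rho_t\ge\delta_t^4\rho_{t-1}^2$ and $\rho_0\ge FL/(18N^2)\ge2^{20}N^{-2^{1-T}}$. Because $\sum_{t\ge1}4(t+3)2^{-t}=20$, we obtain

$$\rho_t^{\,2^{-t}}\ge2^{-20}\rho_0\ge N^{-2^{1-T}}.$$

It follows that

$$a_tb_t\ge9N\qquad(0\le t\le T-1).\tag{5}$$

In particular $a_t\ge9$ in this range, so rounding up at most doubles the value:

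$$a_t\le2\delta_t^2a_{t-1}^2/(3N)\qquad(1\le t\le T-1).\tag{6}$$

**The learner.** Draw $(\alpha,\beta)$ uniformly from $A_0\times B_0$. An independent fair coin makes either $\alpha$ or $\beta$ the true world. The learner tries to answer without consulting the coin. If it *fails* in a step below, then from that round on it discards from each pair a world other than the true one. It is therefore ideal in all cases.

In a round $t<T$, it uses that round's graph as follows.

1. Remove disjoint independent blocks of size $a_t$ from $A_{t-1}$ until fewer than $\delta_ta_{t-1}$ worlds remain. Fail if $\alpha$ is in the remainder. Otherwise let $A_t$ be its block.
2. Delete the neighbors of $A_t$ from $B_{t-1}$. Fail if $\beta$ is deleted.
3. From what is left of $B_{t-1}$, remove disjoint independent blocks of size $b_t$ until fewer than $\delta_tb_{t-1}$ worlds remain. Fail if $\beta$ is in the remainder. Otherwise let $B_t$ be its block.
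4. Protect the independent set $A_t\cup B_t$.

The blocks exist by Turán's theorem, since all vertex sets have size at most $N$. At each removal, take the lexicographically first available block.

In round $T$, the learner fails if $\{\alpha,\beta\}$ is an edge. Otherwise it protects $\{\alpha,\beta\}$.

**The failure probability.** Fix the algorithm's randomness. Condition on the sets chosen before round $t$ and on no earlier failure. This fixes the graph of round $t$. By induction, it also leaves $(\alpha,\beta)$ uniform on $A_{t-1}\times B_{t-1}$, because given the past, the event of choosing blocks $X,X'$ is exactly $\{\alpha\in X,\ \beta\in X'\}$.

Steps 1 and 3 each fail with probability at most $\delta_t$. For step 2, each block of $A_{t-1}$ is chosen with probability $a_t/a_{t-1}$, and the blocks have at most $N$ edges to $B_{t-1}$ in total. By (6), this step fails with probability at most

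$$\frac{a_tN}{a_{t-1}b_{t-1}}\le\frac{2\delta_t^2a_{t-1}}{3b_{t-1}}\le\delta_t.$$

By (5), the last round fails with probability at most $N/(a_{T-1}b_{T-1})\le1/9$. The total failure probability is at most $3/8+1/9<1/2$.

**The error.** The failure event does not depend on the coin. Without a failure, neither does the algorithm's estimate, while the two possible accuracies differ by at least $1/(2F)$. The expected estimation error is thus at least

$$\frac12\cdot\frac1{4F}\ge2^{-29}\frac L{\Lambda^2}.$$

The same bound holds after averaging over the algorithm's randomness. So it holds for some fixed choice of $(\alpha,\beta)$ and the coin, which is a fixed labeling and an ideal learner. The detection bound follows because every detector gives an estimator with no larger error. ∎

### A.7 Proof of Theorem 3

**(i) implies (ii).** Call $k$ a *candidate* for $x$ if every model with $m^i_k\ge u_k$ labels $x$ as $k$. By (2), $y(x)$ is a candidate. For any other class $b$, some model meets the caps of both $b$ and $y(x)$. That model outputs $y(x)$, so $b$ is not a candidate. Hence $y(x)$ is the unique candidate.

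**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Suppose that (i) fails for the pair $a,b$. Choose an integer vector $0\le w\le u$ with $\sum_kw_k=n+1$ and $w_a,w_b\ge1$, as follows.

- If $u_a+u_b\le n+1$, take $w_a=u_a$ and $w_b=u_b$. The other coordinates can be filled because $\sum_ku_k>n$.
- Otherwise take $w_a=u_a$, $w_b=n+1-u_a$, and all other coordinates zero.

In both cases, every requested $m$ has $m_a<w_a$ or $m_b<w_b$.

Pick $x_0$ with $f(x_0)=a$. Partition the other points into sets $Z_k$, with $|Z_k|=w_k-1$ for $k\in\{a,b\}$ and $|Z_k|=w_k$ otherwise. Let $y$ and $y'$ both give label $k$ to $Z_k$, and set $y(x_0)=a$ and $y'(x_0)=b$. Both labelings have shift at most $L$, and $f$ has different accuracies on them.

Consider a request with $m_a<w_a$. The case $m_b<w_b$ is symmetric. For each $k$, give label $k$ to $\min\{m_k,|Z_k|\}$ points of $Z_k$. If $m_b\ge w_b$, also give label $b$ to $x_0$. Fill the remaining quotas arbitrarily.

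Then $S_a\subseteq Z_a$, and either $S_b\subseteq Z_b$ or $S_b\supseteq Z_b\cup\{x_0\}$. Every other $S_k$ contains or is contained in $Z_k$. By (2), this answer is ideal for both $y$ and $y'$. Since every request has such an answer, (iii) fails. ∎
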